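# Geometric-Mean Knockoffs: Near-Optimal Power for Arbitrary Designs and Regular Monotone Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The power of the model-X knockoff filter depends on which knockoffs are generated. Spector and Janson (2020) proposed to minimize the reconstructability of the features, measured by a variance loss (MVR) or by entropy (ME). They left open how well this principle works beyond Gaussian features. We show that both losses can fail. On some binary designs, ME knockoffs need exponentially many observations where polynomially many suffice, and they lose a polynomial factor on an Ising model. MVR knockoffs can lose an unbounded factor on Gaussian designs.

We then prove that maximizing the *geometric mean* of the residual variances works for every design with finite second moments in which no feature is determined by the others. Suppose that the response is monotone in each feature, with slopes and tails controlled by a constant $\kappa$, and that all features are equally likely to be non-null. Given any knockoff filter on $n$ observations, geometric-mean knockoffs match its average power up to $\epsilon$ using $O_{\epsilon,q}(\kappa^2n)$ observations, with false discovery rate at most $q$. The feature statistic calls the competing filter once as a subroutine. The bound assumes bounded conditional second moments; sub-Gaussian responses cost a further logarithmic factor. The constant does not depend on the design, dimension or sparsity. We show that the factor $\kappa^2$ is necessary when it is at most the number of non-nulls. In particular, no construction chosen from the design alone has such a guarantee for all responses.

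## 1 Introduction

Model-X knockoffs (Candès et al., 2018) select features with finite-sample control of the false discovery rate (FDR) whenever the law of the features $X=(X_1,\dots,X_p)$ is known. A given law admits many valid knockoffs $\tilde X$. All of them control the FDR, but their power can be very different.

Spector and Janson (2020) showed that low correlation between $X_j$ and $\tilde X_j$ does not ensure power, because $X_j$ may still be recoverable from $(X_{-j},\tilde X)$. They proposed minimum variance-based reconstructability (MVR) and maximum entropy (ME) knockoffs as remedies. Both are defined for general designs, but their power theory is Gaussian. This leaves a basic question. Is there one rule, depending only on the law of $X$, whose knockoffs are nearly as powerful as any others?

### 1.1 Contribution

We answer this question for the regular monotone responses of Definition 2.1. They include Gaussian linear models with sub-Gaussian signal, logistic models with bounded log-odds, and nonlinear models with interactions whose slopes in each feature have one sign and comparable size. We make three contributions.

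**Failure of the existing losses.**

- On a binary design whose conditional variances are all at least $1/16$, ME knockoffs copy most features exactly, except with exponentially small probability. Other knockoffs separate those features well. A polynomial gap occurs on a rank-one Ising model (Theorem 2.2).
- On a family of Gaussian designs, MVR knockoffs become arbitrarily close to copies of all but two features (Proposition 2.3).

**A loss that works for arbitrary designs.** We propose minimizing $-\sum_j\log \mathbb E\operatorname{Var}(X_j\mid X_{-j},\tilde X)$.

- Suppose the response is $\kappa$-regular with $k$ non-nulls, and each feature is non-null with probability at most $Dk/p$. Then these knockoffs match the average power of any knockoff filter, up to $\epsilon$, with $O_{\epsilon,q}(D\kappa^2)$ times as many observations. Sub-Gaussian tails add a logarithm (Theorem 3.3).
- The factor $D\kappa^2$ cannot be improved when $\kappa^2\le k$ (Theorem 3.5).

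**A reduction to correlation minimization.** Coin flips turn any knockoffs that differ from the features into knockoffs that cannot reconstruct them. As a result, $O(p\log p)$ calls to a weighted correlation minimizer give the same guarantee, up to a constant (Proposition 3.6).

### 1.2 Notation

The law $\mu$ of $X$ is the *design*. We assume throughout that $p\ge2$, that $X$ has finite second moments, and that $v_j=\mathbb E\operatorname{Var}(X_j\mid X_{-j})>0$ for every $j$. The data $(\mathbf X,\mathbf y)$ consist of i.i.d. copies of $(X,Y)$. We write $P_x$ for the law of $Y$ given $X=x$, and call $(P_x)$ the *response*.

The symbols $H$, $\mathrm{KL}$ and $\mathrm{TV}$ denote entropy, relative entropy and total variation. Constants $c,C>0$ depend only on their subscripts and may change between lines.

### 1.3 Review of model-X knockoffs

Feature $j$ is null if $X_j\perp\!\!\!\perp Y\mid X_{-j}$. A *knockoff filter* at level $q\in(0,1)$ has three steps.

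*Step 1: Knockoffs.* Draw $\tilde{\mathbf X}$ given $\mathbf X$, independently of $\mathbf y$. The law of $[\mathbf X,\tilde{\mathbf X}]$ must be unchanged when any column is swapped with its knockoff. For one row, define the *separation* and the *residual variance*

$$
s_j=\tfrac12\,\mathbb E(X_j-\tilde X_j)^2,\qquad r_j=\mathbb E\operatorname{Var}(X_j\mid X_{-j},\tilde X).
$$

Our own constructions treat the rows independently, but competitors need not. For a competitor, $s_j$ refers to a uniformly chosen row, which is itself a valid knockoff pair.

The unordered pairs $\{X_j,\tilde X_j\}$ define a *box* $\prod_j\{X_j,\tilde X_j\}$. Validity is equivalent to $X$ being uniform on the box, given the box.

*Step 2: Feature statistics.* Compute $W\in\mathbb R^p$ so that swapping column $j$ with its knockoff changes the sign of $W_j$ and nothing else. We allow randomized statistics, for which this holds in distribution given the data.

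*Step 3: Threshold.* Select $\hat S=\{j:W_j\ge T\}$, where $T$ is the smallest nonzero $t\in\{|W_j|\}$ with

$$
q\,\#\{j:W_j\ge t\}-\#\{j:W_j\le -t\}\ge1, \tag{1}
$$

and $T=\infty$ if there is none.

Every such filter has FDR at most $q$ (Barber and Candès, 2015; Candès et al., 2018). Its *power* is the expected fraction of non-nulls that it selects.

### 1.4 Related literature

Power analyses of knockoffs have mostly treated Gaussian or fixed designs with specified statistics (Liu and Rigollet, 2019; Ke et al., 2020; Wang and Janson, 2020). The closest work is Spector and Janson (2020). They prove that MVR knockoffs minimize the least-squares estimation error in Gaussian linear models. ME knockoffs were introduced for Gaussian designs by Gimenez and Zou (2019).

Li and Fithian (2021) bound the power of all fixed-X knockoff filters, and our Theorem 2.1(a) is a model-X bound in the same spirit. It compares the data with their swapped version, as in Barber et al. (2020). Spector and Fithian (2022) optimize the statistic for given knockoffs, and Bates et al. (2021) give general exact samplers. We know of no earlier guarantee that compares the power of one construction with that of all others for general designs.

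Several of our tools are standard. Knockoffs drawn as conditionally independent copies appear in Liu and Zheng (2018) and Berti et al. (2021). Leaving some rows unmasked is the recycling device of Barber and Candès (2019). The optimality condition for a sum of logarithms is known as proportional fairness (Nash, 1950; Kelly et al., 1998).

### 1.5 Outline

Section 2 relates power to $s_j$ and $r_j$ and gives the counterexamples. Section 3 introduces geometric-mean knockoffs and states the main result. Section 4 discusses what remains open. The appendices contain the proofs.

## 2 Entropy and inverse variance can select powerless knockoffs

### 2.1 Separation, reconstructability and power

**Definition 2.1 (Regular responses).** Let $\kappa\ge1$. A response is *$\kappa$-regular* if the following holds, possibly after multiplying $Y$ by a constant. Write $f(x)=\mathbb E[Y\mid X=x]$. There are effect sizes $b_j\ge0$, signs $\eta_j\in\{\pm1\}$ and a set of $\mu$-probability one such that any $x,x'$ in this set that differ only in coordinate $j$ satisfy

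$$
\mathrm{KL}(P_x\|P_{x'})\le b_j^2(x_j-x_j')^2,\qquad
\eta_j\,(f(x)-f(x'))(x_j-x_j')\ge b_j(x_j-x_j')^2. \tag{2}
$$

In addition, one of two tail conditions holds:

$$
\text{(T1)}\quad \mathbb E[Y^2\mid X]\le\kappa^2\ \text{a.s.},\qquad\qquad
\text{(T2)}\quad \mathbb E\exp(Y^2/\kappa^2)\le2 .
$$

We put $\omega_N=1$ under (T1), and $\omega_N=\log(3N)$ otherwise.

Feature $j$ is non-null exactly when $b_j>0$. Here are three examples.

- The model $Y\sim\mathcal N(X\beta,\sigma^2)$ has $b_j=|\beta_j|/\sigma$ and $\kappa=O(1+M/\sigma)$. It satisfies (T1) if $|X\beta|\le M$, and (T2) if $X\beta$ has sub-Gaussian norm $M$.
- The mean $X\beta$ may be replaced by any function whose slopes in each coordinate have one sign and vary by at most a factor $\Lambda$. This multiplies $\kappa$ by $\Lambda$.
- Logistic regression with log-odds bounded by $M$ satisfies (T1) with $\kappa=4e^M$.

We will use the following *vote statistic*. Let $e_j$ be the residual $X_j-\mathbb E[X_j\mid X_{-j},\tilde X]$, and let $V_j=\operatorname{Var}(X_j\mid X_{-j},\tilde X)$. Form $m$ disjoint blocks of $\lfloor N/m\rfloor$ rows from $N$ rows. A block votes for $X_j$ if

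$$
\Big(\sum_i y_ie_{ij}\Big)^2>16\sum_i y_i^2V_{ij}, \tag{3}
$$

where the sums run over the block. Votes for $\tilde X_j$ are defined by swapping $X_j$ and $\tilde X_j$. Set

$$
d_j=\mathbb I\{X_j\text{ gets at least }m/2\text{ votes}\}-\mathbb I\{\tilde X_j\text{ gets at least }m/2\text{ votes}\}.
$$

By exchangeability, swapping any other pair leaves $e_j$ and $V_j$ unchanged almost surely. Thus $d$ is a valid feature statistic. It does not depend on the scale of $Y$.

**Theorem 2.1.** *Let the design be arbitrary and the response $\kappa$-regular.*

*(a) Every knockoff filter on $n$ rows satisfies*

$$
\mathbb E|\hat S|\le C_q\Big(1+\sum_j\min\{1,\ b_j\sqrt{ns_j}\}\Big).
$$

*(b) Draw knockoffs independently for $N$ rows, and use $W=d$ with $m=\lceil\log_2(2p^2)\rceil$. Suppose at least $1/q$ features satisfy*

$$
Nr_jb_j^2\ge C\kappa^2\omega_N\log p .
$$

*Then all such features are selected with probability at least $1-1/p$.*

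Part (a) holds even if the statistic is chosen with knowledge of the response. To show that a construction is powerless, it is therefore enough to show that its separations are small.

### 2.2 Maximum entropy knockoffs can copy almost every feature

ME knockoffs maximize $H(X,\tilde X)$. For designs with finite support, Spector and Janson (2020) show that they have positive conditional variances whenever any knockoffs do. These variances can nevertheless be exponentially small.

**Theorem 2.2.**

*(a) Let $g\ge2$ and $h\ge1$ be integers, and let $p=(g+4)h$. There are a design on $\{\pm1\}^p$ with all $v_j\ge1/16$ and a set $A$ of $gh$ features with the following properties. Some knockoffs have $r_j,s_j\ge1/(16g)$ for all $j\in A$. ME knockoffs satisfy*

$$
\mathbb P(\tilde X_A\ne X_A)\le e\,g\,2^{-h}.
$$

*(b) Let $p$ be large and even. Let $p_1$ and $K$ be the even integers nearest to $p/\log p$ and $p^{1/5}$. Put $A=\{p_1+1,\dots,p\}$, and consider the Ising model*

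$$
\mu(x)\propto\exp\Big\{-\frac{1}{2(K+1)}\Big(\sum_{j\notin A}x_j+2\sum_{j\in A}x_j\Big)^2\Big\},\qquad x\in\{\pm1\}^p .
$$

*Some knockoffs have $s_j\ge cp^{-4/5}$ for all $j\in A$. ME knockoffs have $\sum_{j\in A}s_j\le C\log p$.*

The reason is that entropy tolerates exact copying of discrete features. Changing a binary feature with probability $t$ contributes at most $t\log(e/t)$ to the entropy, so setting $t=0$ incurs only a finite penalty. Entropy will therefore freeze one group of features to gain freedom in another. For Gaussian features, entropy contains the terms $\frac12\log s_j$, which prevent this. Theorem 2.2 says nothing against Gaussian ME knockoffs.

### 2.3 MVR knockoffs can be controlled by two features

MVR knockoffs minimize $\sum_j1/r_j$ after the features are scaled to unit variance. A few features with very small conditional variance can dominate this sum.

**Proposition 2.3.** *Let $\ell=p-2\ge1$ and $\theta\ge\ell$. Let $X_2\sim\mathcal N(0,\theta)$ and $\zeta,X_3,\dots,X_p\sim\mathcal N(0,1)$ be independent, and set*

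$$
X_1=\zeta-X_2-\ell^{-1/2}\sum_{j\ge3}X_j .
$$

*Some knockoffs have $r_j\ge1/4$ for all $j\ge3$. Gaussian MVR knockoffs have $\ell^{-1}\sum_{j\ge3}s_j\le128\sqrt{\ell/\theta}$.*

Take $Y\sim\mathcal N(\ell^{-1/2}\sum_{j\ge3}X_j,1)$ with $\ell\ge1/q$. By Theorem 2.1, the first knockoffs reach power $1-1/p$ at a sample size that does not depend on $\theta$. At any fixed sample size, MVR knockoffs have power at most $C_q/\ell+o(1)$ as $\theta\to\infty$.

## 3 Geometric-mean knockoffs

### 3.1 Coin flips remove the reconstruction effect

The two parts of Theorem 2.1 involve different quantities. The gap between them is the reconstruction effect: $r_j$ can vanish while $s_j$ is large. This gap can always be closed, up to a constant.

**Lemma 3.1.** *Let $\tilde X$ be knockoffs with separations $s$. Replace each $\tilde X_j$ by $X_j$, independently with probability $1/2$. The resulting knockoffs are valid and have $r_j\ge s_j/2$ for every $j$.*

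### 3.2 The geometric-mean loss

**Definition 3.1 (GM knockoffs).** Knockoffs are *geometric-mean (GM) knockoffs* if their loss

$$
L_{\mathrm{GM}}=-\sum_{j=1}^p\log\mathbb E\operatorname{Var}(X_j\mid X_{-j},\tilde X)
$$

is within $1/10$ of its infimum over all valid knockoffs.

The tolerance avoids any question of attainment. Unlike the MVR criterion, this one is unaffected by rescaling the features.

For $L\ge1$, call knockoffs with residual variances $r_j>0$ *$L$-balanced* if

$$
\frac1p\sum_{j=1}^p\frac{s_j'}{r_j}\le L\quad\text{for the separations }s'\text{ of all valid knockoffs.} \tag{4}
$$

**Proposition 3.2.** *GM knockoffs exist for every design, and they are $4$-balanced.*

### 3.3 Main result

Theorem 2.1 and Proposition 3.2 locate the detection threshold of most features up to logarithms. This does not yet compare power. A competitor may avoid the factor $\log p$ by ranking the features well. It may also select weak non-nulls by chance once strong ones have cleared the threshold. We capture both advantages by borrowing its ranking.

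Let $\mathcal F$ be a knockoff filter on $n$ rows. Given $N>n$ rows and parameters $m$ and $\lambda\ge1$, define a filter $\mathcal F^*$ as follows.

1. Run $\mathcal F$ on the first $n$ rows to get $W^0$. Let $\rho_j$ be the rank of $|W_j^0|$ in decreasing order, with ties broken by index.
2. Draw $L$-balanced knockoffs independently for the other rows. Compute the vote statistic $d$ on these rows with $m$ blocks.
3. Draw independent fair signs $\xi_j$, and apply (1) to

$$
W_j=\begin{cases}\lambda d_j/\rho_j,& d_j\ne0,\\ \xi_j/\rho_j,& d_j=0.\end{cases}
$$

This is a knockoff filter in which the first $n$ rows serve as their own knockoffs. It therefore controls the FDR at level $q$ for every response, regular or not.

**Theorem 3.3.** *For all $\epsilon,q\in(0,1)$ there are $m$, $\lambda$ and $C_{\epsilon,q}$, depending only on $(\epsilon,q)$, with the following property. Let the design be arbitrary. Let $\Pi$ be a distribution over $\kappa$-regular responses with $k\ge1$ non-nulls, such that*

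$$
\Pi(j\text{ is non-null})\le Dk/p\qquad\text{for every }j .
$$

*Let $\mathcal F$ be any level-$q$ knockoff filter on $n$ rows. If*

$$
N/\omega_N\ge C_{\epsilon,q}\,L\,D\,\kappa^2\,n,
$$

*then*

$$
\mathbb E_\Pi\operatorname{Power}(\mathcal F^*)\ge\mathbb E_\Pi\operatorname{Power}(\mathcal F)-\epsilon .
$$

*Here $\omega_N=1$ if (T1) holds $\Pi$-almost surely, and $\omega_N=\log(3N)$ otherwise. For GM knockoffs, $L=4$.*

The competitor may be tailored to $\mu$, $\Pi$ and $n$, and its knockoffs may be dependent across rows. The GM knockoff distribution depends only on $\mu$. The filter $\mathcal F^*$ does not need to know $\kappa$, $k$, $D$ or $\Pi$.

Two cases are of particular interest. If the support is uniformly random, then $D=1$ at every sparsity level. If $\Pi$ is a point mass, then $D=p/k$. So when a constant fraction of the features are non-null, GM knockoffs compete even with knockoffs designed for the true response.

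We can now measure what ME knockoffs lose in Theorem 2.2.

**Corollary 3.4.** *Let $Y\sim\mathcal N(p^{-1}\sum_{j\in A}X_j,1)$ and $p\to\infty$. In each row of the table, GM knockoffs with the statistic of Theorem 2.1(b) have power tending to one. ME knockoffs have power tending to zero with every statistic.*

| Design | Rows given to GM | Rows given to ME |
|---|---|---|
| Theorem 2.2(a) with $g=\lceil\log h\rceil$ | $p^2\log^4p$ | $2^{h/2}$, where $h\sim p/\log p$ |
| Theorem 2.2(b) | $p^{14/5}\log^3p$ | $p^3/\log^2p$ |

### 3.4 The dependence on the response is necessary

**Theorem 3.5.** *Fix $q$. Let $k=2^t+t$ for an integer $t\ge t_0(q)$. Let $p\ge2k$ and $5\le\kappa\le\sqrt k$. There are a binary design, a sample size $n$, and a finite family of $\kappa$-regular responses, each satisfying (T1) and having $k$ non-nulls, such that:*

*(a) For each response in the family, some knockoff filter on $n$ rows has power at least $0.9$.*

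*(b) For each knockoff construction on $N\le c_q(p/k)\kappa^2n$ rows, there is a response in the family for which every statistic has power at most $0.1$.*

Since point masses have $D=p/k$, the factor $D\kappa^2$ in Theorem 3.3 is optimal in this range. At $\kappa^2=k$ the loss is of order $p$. Hence no rule based only on the design can be constant-factor optimal for all responses.

### 3.5 Computation

For a Gaussian design, all valid knockoffs have a joint covariance of the form

$$
G_S=\begin{bmatrix}\Sigma&\Sigma-S\\ \Sigma-S&\Sigma\end{bmatrix},\qquad S=\operatorname{diag}(s).
$$

The residual variance $r_j$ is at most the error of the best linear predictor, with equality for jointly Gaussian knockoffs. That error is concave in $S$. GM knockoffs can thus be found by minimizing the convex function $\sum_{j\le p}\log(G_S^{-1})_{jj}$.

For other designs, conditional variances are hard to optimize directly. It is enough to maximize weighted separations, which is the same as minimizing weighted feature-knockoff correlations.

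**Proposition 3.6.** *Suppose we know each $v_j$ and can sample $X_j\mid X_{-j}$. Suppose an oracle takes weights $w_j>0$ and returns a valid sampler, together with its separations, that maximizes $\sum_jw_js_j$ up to a factor $\alpha\ge1$. Then at most $1+p\log(4p)$ oracle calls yield a sampler for $32\alpha$-balanced knockoffs.*

## 4 Discussion

For regular monotone responses, minimizing reconstructability is a sound principle for every design. Its success depends on how the features are aggregated. Entropy can abandon most features, and inverse variances can give a few of them nearly all the weight. The geometric mean avoids both failures.

Three questions remain. First, we have not optimized $C_{\epsilon,q}$. Our proof gives $O_q(\epsilon^{-6}\log(2/\epsilon))$, and the vote statistic was chosen for ease of analysis. Second, Proposition 3.6 is a reduction, and we do not claim an efficient sampler for every design. Third, Theorem 3.5 shows that some restriction on the response is needed, but not that monotonicity is the weakest one. That theorem also does not cover knockoffs that look at the response, such as the fixed-X construction of Freestone et al. (2026).

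## Appendix A: Proofs for Section 2

### A.1 Coupling feature statistics with fair signs

Fix a response and a filter on $n$ rows with statistic $W^0$. Let $\tau_j$ be the total variation distance between the law of $(\mathbf X,\tilde{\mathbf X},\mathbf y)$ and its law after swapping column $j$.

Let $X^{(i)}$ be row $i$, and let $X^{(i,j)}$ be that row with entry $j$ replaced by its knockoff. The swap preserves the law of $(\mathbf X,\tilde{\mathbf X})$. The chain rule and Pinsker's inequality therefore give

$$
2\tau_j^2\le\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(P_{X^{(i)}}\,\|\,P_{X^{(i,j)}}\big). \tag{5}
$$

Both rows have law $\mu$. For a regular response, (2) then gives $\tau_j\le b_j\sqrt{ns_j}$.

**Lemma A.1.** *Fix $\mathcal S\subset\{1,\dots,p\}$. On an enlarged probability space there are i.i.d. fair signs $\xi_1,\dots,\xi_p$, independent of $|W^0|$, such that for every $j\notin\mathcal S$,*

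$$
\mathbb P(W_j^0\ne0,\ \operatorname{sign}W^0_j\ne\xi_j)\le\tau_j/2 .
$$

*Proof.* Use fresh signs on $\mathcal S$, and treat the other indices in increasing order. Let $\beta_j$ be the conditional mean of $\operatorname{sign}W_j^0$ given $|W^0|$ and the signs of the previously treated statistics.

The variable $\operatorname{sign}(\beta_j)\operatorname{sign}(W_j^0)$ is bounded by one and has mean $\mathbb E|\beta_j|$. Its mean changes sign when column $j$ is swapped. Hence $\mathbb E|\beta_j|\le\tau_j$.

If $W_j^0=0$, let $\xi_j$ be a fresh fair sign. Otherwise, use fresh randomness to couple $\operatorname{sign}W_j^0$ with a conditionally fair sign $\xi_j$, so that they differ with conditional probability $|\beta_j|/2$. Each $\xi_j$ is fair given $|W^0|$ and everything constructed earlier. This gives the required independence. ∎

We now set up notation for the next proof and for Appendix B.2.

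- A *mismatch* is an index $j\notin\mathcal S$ for which the event in Lemma A.1 occurs. Let $M_1$ be the number of mismatches.
- Let $\rho_j$ be the ranks of $|W^0|$, and let $R_u=\{j:\rho_j\le u\}$ for real $u\ge0$.
- Let $K$ be the number of $j$ for which $|W_j^0|$ is at least the threshold.
- The *score* of a set of signs is $q$ times the number of positives, minus the number of negatives.
- The *ideal sign* of $j$ is $+1$ if $j\in\mathcal S$, and $\xi_j$ otherwise.

For $0\le u\le K$, define

$$
B_u=R_u\cup(\mathcal S\cap R_K),\qquad \ell(u)=|R_K\setminus B_u| .
$$

Let $\Gamma_i$ be the partial sums of $(\xi_j)_{j\notin\mathcal S}$ in rank order, continued with fresh signs. This is a simple random walk, because the ranks are independent of $\xi$. Put $F=\max_{0\le i\le\ell(0)}|\Gamma_i|$ and $a=(1-q)/2$.

Suppose $K\ge1$. By (1), the ideal score of $B_K=R_K$ is at least $1-2M_1$. A sign $\xi$ has score $-a+(1+q)\xi/2$. Passing from $B_K$ to $B_u$ removes $\ell(u)$ consecutive steps of the walk, so

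$$
\text{ideal score of }B_u\ \ge\ 1-2M_1+a\,\ell(u)-2F. \tag{6}
$$

Let $Z=\sup_{i\ge0}(|\Gamma_i|-ai/4)$. The maximal inequality for the supermartingales $\exp(\pm a\Gamma_i/2-a^2i/8)$ gives $\mathbb P(Z>z)\le2e^{-az/2}$.

Take $u=0$ in (6). The left side is at most $|\mathcal S|$, and $F\le Z+a\ell(0)/4$. Since $K\le|\mathcal S|+\ell(0)$, we obtain

$$
K\le C_q(|\mathcal S|+M_1+Z). \tag{7}
$$

This is trivially true when $K=0$.

*Proof of Theorem 2.1(a).* Take $\mathcal S=\emptyset$ in (7). Then, for any response,

$$
\mathbb E|\hat S|\le\mathbb EK\le C_q\Big(1+\sum_j\tau_j\Big). \tag{8}
$$

Now use $\tau_j\le\min\{1,b_j\sqrt{ns_j}\}$. ∎

### A.2 The vote statistic

**Lemma A.2.** *Let the response be $\kappa$-regular, and use $m$ blocks of $n_0\ge1$ rows. Then $\mathbb P(d_j=-1)\le2^{-m}$ for every $j$. If $n_0r_jb_j^2\ge C\kappa^2\omega_{n_0}$, then $\mathbb P(d_j\ne1)\le2^{1-m}$.*

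*Proof.* Condition on $(\mathbf X,\tilde{\mathbf X}_{-j},\mathbf y)$. The swapped residuals are then independent across rows and centered, and their variances are the swapped $V_{ij}$. By Chebyshev's inequality, a block votes for $\tilde X_j$ with probability at most $1/16$. The blocks are independent, so $\tilde X_j$ gets at least $m/2$ votes with probability at most $2^m16^{-m/2}=2^{-m}$.

By the same counting bound, it remains to show that a block votes for $X_j$ with probability at least $15/16$. Let $X'$ be a conditionally independent copy of $X$ given $(X_{-j},\tilde X)$. By (2),

$$
\eta_j\,\mathbb E[Ye_j]=\tfrac12\eta_j\,\mathbb E\big[(f(X)-f(X'))(X_j-X_j')\big]\ge b_jr_j. \tag{9}
$$

Under (T1), put $t=\kappa$ and $Y'=Y$. Under (T2), put $t^2=\kappa^2\log(128n_0)$ and $Y'=Y\,\mathbb I\{|Y|\le t\}$. In the second case $y^2e^{-y^2/\kappa^2}$ is decreasing for $y\ge t$. So in both cases

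$$
\mathbb P(Y'\ne Y)\le\frac1{64n_0},\qquad
\mathbb E(Y-Y')^2\le\frac{t^2}{64n_0},\qquad
\mathbb E[Y'^2e_j^2],\ \mathbb E[Y'^2V_j]\le t^2r_j .
$$

Write $\Delta=t\sqrt{n_0r_j}$. By (9) and Cauchy–Schwarz, the mean of $\sum_iy_i'e_{ij}$ has absolute value at least $n_0b_jr_j-\Delta/8$. Each of the following events has probability at least $63/64$:

- $y_i'=y_i$ throughout the block;
- $\sum_iy_i'e_{ij}$ is within $8\Delta$ of its mean;
- $\sum_iy_i'^2V_{ij}\le64\Delta^2$.

On their intersection, (3) holds whenever $n_0b_jr_j\ge41\Delta$. This follows from the hypothesis if $C$ is large enough. ∎

*Proof of Theorem 2.1(b).* By (9), $r_jb_j^2\le\mathbb EY^2\le\kappa^2$. The hypothesis therefore forces $N\ge m$, so $n_0\ge N/(2m)$. Apply Lemma A.2 and a union bound. With probability at least $1-p2^{1-m}\ge1-1/p$, no $d_j$ is negative and every stated feature has $d_j=1$. Then (1) holds with $t=1$. ∎

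### A.3 Proof of Theorem 2.2(a)

We say that coordinate $j$ *moves* if $\tilde X_j\ne X_j$. Since $H(X)$ is fixed, ME knockoffs maximize $H(\tilde X\mid X)$.

*The design.* Divide the features into blocks $U_1,U_2$ of size $2h$ and $A_1,\dots,A_g$ of size $h$. Let $A=\bigcup_iA_i$. Call a block even or odd according to its number of $-1$ entries, and let $t(x)$ be the number of odd blocks among $A_1,\dots,A_g$. Let $\mu$ be uniform on

$$
\{t\equiv1\ (\mathrm{mod}\ 3),\ U_1\text{ even}\}\ \cup\ \{t\equiv2\ (\mathrm{mod}\ 3),\ U_2\text{ even}\}.
$$

*Good knockoffs.* Let $E_i$ be the event that $U_1$ and $U_2$ are even and that the number of odd blocks $A_{i'}$ with $i'\ne i$ is $1$ modulo $3$. This event lies in the support and does not involve $A_i$.

A $\operatorname{Bin}(l,1/2)$ variable takes each residue modulo $3$ with probability at least $1/3-(2/3)2^{-l}$, which is at least $1/4$ for $l\ge3$. Checking $l=1,2$ directly gives $\mu(E_i)\ge1/16$.

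On $E_i$, the block $A_i$ is uniform given all other features. Choose $i$ uniformly, resample $A_i$ if $E_i$ holds, and copy all other coordinates. These knockoffs are valid and have $r_j,s_j\ge1/(16g)$ on $A$. The same argument shows that $v_j\ge1/16$ on $A$. Each of $U_1$ and $U_2$ is unconstrained with probability at least $1/4$, so $v_j\ge1/4$ outside $A$.

*ME knockoffs.* Resampling the unconstrained $U$-block gives valid knockoffs with $H(\tilde X\mid X)=2h$ bits. ME knockoffs have at least this entropy.

The box of any valid knockoffs lies in the support. If two different blocks $A_i$ contain moving coordinates, then $t$ takes three consecutive values on the box, which is impossible. If exactly one does, both residues of $t$ occur. Then $U_1$ and $U_2$ must be even throughout the box, so neither moves. If no coordinate of $A$ moves, only the unconstrained $U$-block can move.

Let $\alpha=\mathbb P(\tilde X_A\ne X_A)$. In bits, we conclude that

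$$
2h\le H(\tilde X\mid X)\le\alpha\log_2(e/\alpha)+(1-\alpha)2h+\alpha(h+\log_2g).
$$

Hence $\alpha\le eg2^{-h}$. ∎

### A.4 Proof of Theorem 2.2(b)

Let block $w\in\{1,2\}$ consist of the $p_w$ features of weight $w$. Let $\Psi(x)$ be the weighted sum in the exponent, which is always even. Let $P_0$ be uniform on the cube, and put $z_0=\mathbb E_0\exp\{-\Psi^2/(2K+2)\}$. Set $K_1=K$, and let $K_2$ be the largest even integer with $4(K_2+1)\le K+1$.

*Step 1: Two families of boxes.* A *good $w$-box* leaves free a set $J$ of $K_w$ coordinates in block $w$, and fixes the rest subject to two conditions:

- the weighted sum of all fixed coordinates is zero;
- the sum of the fixed coordinates in block $w$ is at most $\sqrt{8p_w\log p}$ in absolute value.

For a given $J$, let $\theta_w$ be the $P_0$-probability of the first condition, and $\theta_w'$ that of both.

All block counts are even, so the fixed weighted sum is a sum of two i.i.d. symmetric variables. By Cauchy–Schwarz, zero is a mode. Hence $\theta_w\ge1/(4p+1)$, and $P_0(\Psi=t)\le\theta_w$ for all $t$. Hoeffding's inequality gives $\theta_w'\ge\theta_w-2p^{-4}$. By Poisson summation,

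$$
z_0\le\theta_w\sum_{t\in2\mathbb Z}e^{-t^2/(2K+2)}\le(1+C/K)\,\theta_w'\sqrt{\pi K/2}. \tag{10}
$$

The same mode argument gives $z_0\ge P_0(\Psi=0)\ge1/(4p+1)$.

*Step 2: Domination.* Let $\nu_w$ be the law of a uniform point in a uniform good $w$-box. Its density with respect to $P_0$ at $x$ is $1/\theta_w'$ times the probability that a uniform $J$ gives a good box through $x$. That event requires $w\sum_{j\in J}x_j=\Psi(x)$.

If the density is nonzero, the sum of $x$ over block $w$ is at most $\sqrt{8p_w\log p}+K$ in absolute value. Each sign pattern of $K_w$ draws without replacement from that block then has probability at most

$$
2^{-K_w}\exp\big(CK\sqrt{(\log p)/p_w}\big)\le2^{-K_w}(1+C/K).
$$

For even $l$ and even $t$ with $|t|\le l$, we have

$$
2^{-l}\binom{l}{(l+t)/2}\le\sqrt{\frac2{\pi l}}\;e^{-t^2/(2l+2)} .
$$

Indeed, the ratio to the central coefficient is $\prod_{i\le|t|/2}\frac{1-y_i}{1+y_i}$ with $y_i=\frac{2i-1}{l+1}$, and $\frac{1-y}{1+y}\le e^{-2y}$.

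Combining these bounds with (10) and $w^2(K_w+1)\le K+1$ gives

$$
d\nu_w/d\mu\le(1+C/K)\sqrt{K/K_w}.
$$

So $\mu=\alpha_w\nu_w+(1-\alpha_w)\nu_w'$ for probability measures $\nu_w'$, with $\alpha_1=1-C/K$ and $\alpha_2=1/3$.

On the first component, let $\tilde X$ be the opposite vertex of the box. On the second, let $\tilde X=X$ and $J=\emptyset$. These knockoffs are valid. For $w=2$, they have $s_j=2\alpha_2K_2/p_2\ge cp^{-4/5}$ on $A$.

*Step 3: Consequences of the case $w=1$.* Under $\nu_1$, the mean of $\Psi^2$ is $K$. Since $z_0\ge1/(4p+1)$ and $|\Psi|\le2p$, the event $\Psi^2>CK\log p$ contributes at most one to $\mathbb E_\mu\Psi^2$. The component $\nu_1'$ has weight $C/K$. Therefore

$$
\mathbb E_\mu\Psi^2\le K+C\log p. \tag{11}
$$

For these knockoffs, $H(\tilde X\mid X)=H(J)-I(J;X)$. Given a nonempty $J$, the relative entropy of $X$ with respect to $\mu$ is

$$
\log(z_0/\theta_1')+\frac{K}{2K+2}\le C\log p .
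$$

The event $J=\emptyset$ contributes at most $-(1-\alpha_1)\log(1-\alpha_1)\le1$ to $I(J;X)$. Also $H(J)\ge\alpha_1\log\binom{p_1}K$.

Put $\chi=\log(p_1/K)=(4/5+o(1))\log p$. Since $K^2\le p_1$, Stirling's formula shows that these knockoffs, and hence ME knockoffs, satisfy

$$
H(\tilde X\mid X)\ge K\chi+K-C\log p. \tag{12}
$$

*Step 4: ME knockoffs.* Let $k_w$ be the expected number of moving coordinates in block $w$. The expected variance of $\Psi$ given the box is $k_1+4k_2$. By (11), $k_1+4k_2\le K+C\log p$.

A $\operatorname{Bern}(t)$ variable has entropy at most $t\log(e/t)\le t\log(1/y)+y$, for any $y>0$. Use $y=K/p_1$ in block 1 and $y=1/p$ in block 2. This gives

$$
H(\tilde X\mid X)\le k_1\chi+K+k_2\log p+1 .
$$

Comparing with (12) yields $(4\chi-\log p)k_2\le C\log^2p$. Thus $\sum_{j\in A}s_j=2k_2\le C\log p$. ∎

### A.5 Proof of Proposition 2.3

The precision matrix is $\Omega=uu^\top+\operatorname{diag}(0,1/\theta,1,\dots,1)$, where $u=(1,1,\ell^{-1/2},\dots,\ell^{-1/2})$. Hence $\Omega\preceq4I$. The eigenvalues of $G_S$ are those of $S$ and of $2\Sigma-S$, so $G_{I/4}\succeq I/4$. This proves the first claim.

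In the original units, the MVR loss is

$$
\sum_j\frac{\Sigma_{jj}}2\Big(\frac1{s_j}+\big((2\Sigma-S)^{-1}\big)_{jj}\Big).
$$

Let $\Phi(S)$ be the sum of its first two terms, which is convex in $S$. Let $S^*$ minimize the full loss, and let $\bar s$ be the mean of its last $\ell$ diagonal entries. Obtain $S^0$ from $S^*$ by setting those entries to zero.

The matrix

$$
Q=(2\Sigma-S^0)^{-1}=\sum_{i\ge0}\tfrac12\Omega\,\big(\tfrac12S^0\Omega\big)^i
$$

is entrywise at least $\Omega/2$, since all entries of $\Omega$ are nonnegative. Also $(2\Sigma-S^*)^{-1}\succeq Q+Q(S^*-S^0)Q$. We have $\Sigma_{11}\ge\theta$ and $\Omega_{1j}^2=1/\ell$ for $j\ge3$. It follows that

$$
\Phi(S^*)\ge\Phi(S^0)+\theta\bar s/8 .
$$

Now take $S'=(1-\delta)S^0+\delta I/4$ with $\delta=\frac12\sqrt{\ell/\theta}$. Convexity gives $\Phi(S')\le\Phi(S^0)+16\delta\theta$. Since $G_{S'}\succeq\delta I/4$, the other $\ell$ terms of the loss total at most $4\ell/\delta$. Optimality of $S^*$ therefore gives

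$$
\theta\bar s/8\le16\delta\theta+4\ell/\delta=16\sqrt{\ell\theta}. \qquad ∎
$$

## Appendix B: Proofs for Section 3

### B.1 Proofs of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* Condition on the original box. Then $X$ and the new knockoff are independent uniform points of that box, so they are pairwise exchangeable. Conditioning on the box can only reduce the expected conditional variance. Given the box, $X_j$ is independent of all other coordinates of both vectors, and its variance is $(X_j-\tilde X_j)^2/4$. The expectation of this quantity is $s_j/2$. ∎

*Proof of Proposition 3.2.* Mixtures of valid knockoff laws are valid. Each $r_j$ is an infimum of squared prediction errors, so it is concave in the joint law. Let $\mathcal R$ be the closure of the set of nonnegative vectors dominated by some attainable $r$. Then $\mathcal R$ is convex, and it is compact because $r_j\le v_j$.

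Resampling coordinate $j$ given the others gives valid knockoffs with $r_j=v_j$. Hence $v/p\in\mathcal R$, and the infimum of $L_{\mathrm{GM}}$ is finite. So GM knockoffs exist.

Let $r^*$ maximize $\sum_j\log r_j$ over $\mathcal R$. The first-order condition is

$$
\sum_jr_j'/r_j^*\le p\qquad\text{for all }r'\in\mathcal R. \tag{13}
$$

For GM knockoffs put $u_j=r_j/r_j^*$. By (13) and Definition 3.1,

$$
\sum_j(u_j-1-\log u_j)\le1/10 .
$$

Each term is nonnegative, and a term exceeds $0.19$ if $u_j\le1/2$. So $r_j\ge r_j^*/2$ for all $j$. By Lemma 3.1, $s'/2\in\mathcal R$ for every attainable separation vector $s'$. Applying (13) to $s'/2$ gives (4) with $L=4$. ∎

### B.2 Proof of Theorem 3.3

Let $\delta=c_q\epsilon^2<1$, with $c_q$ chosen at the end. Put $\lambda=\delta^{-1/2}$ and $m=\lceil\log_2(\lambda/\delta)\rceil$. Let $s$ denote the separations of $\mathcal F$, and $r$ the residual variances of the balanced knockoffs.

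*Step 1: Strong features.* Define

$$
\mathcal E=\{j:s_j>(LD/\delta)\,r_j\}.
$$

This set does not depend on the response. By (4), $|\mathcal E|\le\delta p/D$. So the number $k_{\mathcal E}$ of non-nulls in $\mathcal E$ satisfies $\mathbb E_\Pi k_{\mathcal E}\le\delta k$.

Now fix the response, and put

$$
\mathcal S=\{j\notin\mathcal E:b_j\sqrt{ns_j}\ge\delta\}.
$$

Every $j\in\mathcal S$ has $r_jb_j^2\ge\delta^3/(LDn)$. Take $C_{\epsilon,q}=Cm\delta^{-3}$. Since $L,D,\kappa\ge1$, the blocks have at least $N/(4m)$ rows. Lemma A.2 then gives $\mathbb P(d_j\ne1)\le2^{1-m}$ for $j\in\mathcal S$.

*Step 2: Coupling.* The output of $\mathcal F^*$ is a function of three independent objects: $|W^0|$, $\xi$ and $d$. We may therefore take $\xi$ from Lemma A.1, independently of $d$, without changing the law of either filter. We use the notation of Appendix A.1.

Nulls have $\tau_j=0$, so they are almost surely not mismatches. Hence

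$$
|\mathcal S|+M_1\le k,\qquad \mathbb EM_1\le\delta k+k_{\mathcal E}.
$$

By (7), $K\le C_q(k+Z)$. In particular, $F\le\max_{i\le C_qk}|\Gamma_i|+C_qZ+1$. The tail bound for $Z$ and Doob's inequality give

$$
\mathbb EK\le C_qk,\qquad \mathbb EF^2\le C_qk. \tag{14}
$$

Call $j$ an *error* in either of two cases:

- $j\in\mathcal S$ and $d_j\ne1$;
- $j\notin\mathcal S$, $\rho_j\le\lambda K$ and $d_j=-1$.

Let $M_2$ be the number of errors, and put $M=M_1+M_2$. Since $d$ is independent of $(\rho,K)$, Lemma A.2 gives $\mathbb EM_2\le2^{1-m}k+2^{-m}\lambda\,\mathbb EK$. Therefore

$$
\mathbb EM\le C_q\delta k+k_{\mathcal E}. \tag{15}
$$

*Step 3: A deterministic comparison.* Let $\mathcal L$ be the number of features selected by $\mathcal F$ but not by $\mathcal F^*$. We claim that

$$
\mathcal L\le C_q\big(M+F\,\mathbb I\{M\ge1\}+K/\lambda\big). \tag{16}
$$

We may assume $K\ge1$. For $K/\lambda\le u\le K$, let

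$$
A_u=\{j:|W_j|\ge1/u\}=R_u\cup\{j:d_j\ne0,\ \rho_j\le\lambda u\}.
$$

Each member of $B_u$ that is not an error lies in $A_u$, and its sign under $W$ is at least its ideal sign. Each member of $A_u\setminus B_u$ that is not an error is positive. Thus

$$
\text{score of }A_u\text{ under }W\ \ge\ \text{ideal score of }B_u-2M_2. \tag{17}
$$

Say that $u$ *succeeds* if the left side is at least one. In that case $\mathcal F^*$ selects every positive member of $A_u$. This includes every selection of $\mathcal F$ in $B_u$ that is neither a mismatch nor an error. So success implies $\mathcal L\le\ell(u)+M$.

If $M=0$, then $u=K$ succeeds and $\mathcal L=0$. Otherwise put $\ell_0=\lceil2(M+F)/a\rceil$. There are three cases.

1. Suppose $\ell(K/\lambda)\ge\ell_0$. The function $\ell$ decreases to zero in unit steps, so some $u\in[K/\lambda,K]$ has $\ell(u)=\ell_0$. This $u$ succeeds by (6) and (17). Hence $\mathcal L\le\ell_0+M$.

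2. Suppose $\ell(K/\lambda)<\ell_0$ and $K/\lambda$ succeeds. Again $\mathcal L\le\ell_0+M$.

3. Suppose $\ell(K/\lambda)<\ell_0$ and $K/\lambda$ does not succeed. By (17), $q|\mathcal S\cap R_K|-K/\lambda-2M_2<1$. Since $M\ge1$,
$$
\mathcal L\le K\le|\mathcal S\cap R_K|+K/\lambda+\ell_0\le C_q(M+F+K/\lambda).
$$

This proves (16).

*Step 4: Averaging.* By Cauchy–Schwarz and (14),

$$
\mathbb E[F\,\mathbb I\{M\ge1\}]\le(C_qk\,\mathbb EM)^{1/2}.
$$

Take expectations in (16), and then average over $\Pi$. By (14), (15) and Jensen's inequality,

$$
\mathbb E_\Pi\mathbb E\mathcal L\le C_qk\big(\delta+\sqrt\delta+1/\lambda\big)\le C_qk\sqrt\delta .
$$

This is at most $\epsilon k$ if $c_q$ is small enough. The loss in average power is at most $\mathbb E_\Pi\mathbb E\mathcal L/k$. ∎

### B.3 Proof of Corollary 3.4

The response satisfies (T1) with $\kappa=\sqrt2$, and $b_j=1/p$ on $A$. Apply (4) to the good knockoffs of Theorem 2.2. For all but $o(p)$ features in $A$, GM knockoffs have $r_j\ge1/\log^2p$ in case (a), and $r_j\ge p^{-4/5}/\log p$ in case (b). These features satisfy $Nr_jb_j^2\ge\log^2p$, so Theorem 2.1(b) applies.

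For ME knockoffs, let $\bar s$ be the mean separation on $A$. By Theorem 2.1(a) and Cauchy–Schwarz, the power is at most $C_q(1/|A|+\sqrt{N\bar s}/p)$. Theorem 2.2 gives $\bar s\le2eg2^{-h}$ in case (a), and $\bar s\le C(\log p)/p$ in case (b). In both cases the bound tends to zero. ∎

### B.4 Proof of Theorem 3.5

*The design.* Let $X$ be uniform on $\{x\in\{0,1\}^p:\sum_jx_j\not\equiv0\ (\mathrm{mod}\ 3)\}$. A box with two moving coordinates contains three consecutive sums. So every valid construction moves at most one coordinate in each row.

*The responses.* Put $M=2^t$, $\Lambda=\kappa/\sqrt2-1\ge2$ and $\gamma=1/(4\Lambda k)$. For each injection $\iota:\{0,1\}^t\to\{t+1,\dots,p\}$, with image $A$, let $Y\sim\mathcal N(f(X),1)$, where

$$
f(x)=\gamma\Big(\sum_{j\in A}x_j+\Lambda\,x_{\iota(x_1,\dots,x_t)}+2\Lambda\sum_{j\le t}x_j\Big).
$$

Then $|f|\le1$. The slopes lie in $[\gamma,(\Lambda+1)\gamma]$ for $j\in A$, and in $[\Lambda\gamma,3\Lambda\gamma]$ for $j\le t$. Take $b_j$ to be the upper endpoints. Then $(\Lambda+1)Y$ satisfies (2), and it satisfies (T1) because $2(\Lambda+1)^2=\kappa^2$. There are $M+t=k$ non-nulls.

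*Part (a).* In each row, resample coordinate $\iota(X_1,\dots,X_t)$ given the others. This is valid because the first $t$ coordinates never move. The binomial bound in Appendix A.3 shows that each $j\in A$ moves with probability at least $1/(8M)$.

Set $W_j=0$ outside $A$. For $j\in A$, let $W_j$ be the sign of

$$
\sum_i\Big(y_i-\frac{f(X^{(i)})+f(\tilde X^{(i)})}2\Big)\big(X_j^{(i)}-\tilde X_j^{(i)}\big).
$$

This statistic is valid because at most one coordinate moves per row. If $j$ moves in $n_j$ rows, the sum is conditionally $\mathcal N(n_j\gamma(\Lambda+1)/2,\ n_j)$.

Take $n=\lceil C_qM/(\gamma\Lambda)^2\rceil$ with $C_q$ large. Binomial and Gaussian tail bounds give $\mathbb P(W_j\ne1)\le q/1000$. By Markov's inequality, with probability at least $0.96$, at most $qM/40$ members of $A$ have $W_j\ne1$. For $t\ge t_0(q)$, condition (1) then holds at threshold one. The power is at least $0.96\cdot\frac{39}{40}\cdot\frac Mk\ge0.9$.

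*Part (b).* Fix a construction on $N$ rows, and choose $\iota$ uniformly at random. Condition on a row and its knockoff. The moving coordinate, if there is one, lies in $A$ with probability at most $M/(p-t)$. It equals $\iota(X_1,\dots,X_t)$ with probability at most $1/(p-t)$. Since $(\Lambda+1)^2\le k/2\le M$, inequality (5) gives

$$
\mathbb E_\iota\sum_{j\in A}2\tau_j^2\le\frac{N\gamma^2}2\cdot\frac{M+(\Lambda+1)^2}{p-t}\le\frac{2N\gamma^2M}p .
$$

By Cauchy–Schwarz, some $\iota$ has $\sum_{j\in A}\tau_j\le M\gamma\sqrt{N/p}$. For that response, (8) shows that every statistic satisfies

$$
\mathbb E|\hat S|\le C_q\big(1+t+M\gamma\sqrt{N/p}\big).
$$

This is at most $k/10$ when $t\ge t_0(q)$ and $N\le c_qp/\gamma^2$. Finally, our choice of $n$ gives $p/\gamma^2\ge c_q(p/k)\kappa^2n$. ∎

### B.5 Proof of Proposition 3.6

We use a conditional gradient iteration (Frank and Wolfe, 1956). Given $X_{-j}$, the variables $X_j$ and $\tilde X_j$ have the same law. Hence all valid knockoffs satisfy $s_j\le2v_j$. Resampling a uniformly chosen coordinate has separations $v/p$.

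Maintain a mixture of samplers with separations $u$, starting from $\tilde X=X$ and $u=0$. Put $z=(v/p+u)/2$. This is an attainable separation vector, and $v_j/(2p)\le z_j\le2v_j$.

Call the oracle with $w_j=1/z_j$, and let $s$ be the separations it returns. If $\sum_js_j/z_j\le16p$, stop. Otherwise replace $u$ by $(1-\gamma)u+\gamma s$, where $\gamma=1/(2p)$. The new vector $z'$ satisfies

$$
\frac{z_j'}{z_j}\ge(1-\gamma)\Big(1+\frac{\gamma s_j}{2z_j}\Big),\qquad \frac{\gamma s_j}{2z_j}\le1 .
$$

Use $\log(1-\gamma)\ge-2\gamma$, and $\log(1+x)\ge x/2$ on $[0,1]$. Then

$$
\sum_j\log\frac{z_j'}{z_j}\ge-1+\frac1{8p}\sum_j\frac{s_j}{z_j}\ge1 .
$$

The sum $\sum_j\log z_j$ ranges over an interval of length $p\log(4p)$, which bounds the number of updates.

At termination, the oracle's guarantee gives $\sum_js_j'/z_j\le16\alpha p$ for every attainable $s'$. Apply Lemma 3.1 to the sampler with separations $z$. The resulting knockoffs have $r_j\ge z_j/2$, so they are $32\alpha$-balanced. ∎
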